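# Correlation functions and conductance moments for arbitrary chains of isotropic scatterers in the unitary symmetry class

Claude

*Autonomous unpublished manuscript*

**Abstract.** All $m$-point correlation functions of the transmission eigenvalues, and all moments of the conductance, are calculated exactly for a series connection of scatterers in the unitary symmetry class. We assume only that the channels are mixed isotropically between neighbouring scatterers. The scattering may be strong, channels may be closed, and the width may vary along the chain. The result contains Frahm's formulas for the Dorokhov–Mello–Pereyra–Kumar equation, and it also solves wires and chaotic cavities with two non-ideal contacts. For long chains of independent, identically distributed scatterers without closed channels, we derive a universal limiting form of every correlation function. In the orthogonal and symplectic classes we obtain only the joint distribution, as a spectral integral.

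---

Exact results on transport through quasi one-dimensional conductors come from two sources. The transfer matrix approach multiplies independent building blocks, each statistically isotropic in the channels. For infinitely weak blocks of constant width it leads to the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [1]. The supersymmetric $\sigma$-model [2] starts from a random Hamiltonian, and its Fourier analysis gives the first two conductance moments of a thick wire [3].

In the unitary class ($\beta=2$), Beenakker and Rejaei solved the DMPK equation [4]. Frahm [5] deduced all correlation functions and two conductance moments for a wire with ideal contacts, and found the moments of Ref. [3] in the limit of many channels. The equivalence of the two approaches was later extended to all correlation functions and to $\beta=1,4$ [6]. Recently Wang and Wolfs [7] determined the scaling limits of the correlation kernel. They also generalized the kernel to transfer matrices "of derivative type", a family that is described by one function of one variable and is closed under multiplication.

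These calculations of correlation functions need a joint density that is a Vandermonde determinant times a second determinant. As we show below, this property already fails for a wire with a tunnel barrier at each end. The situation is similar for a chaotic cavity. The joint density is known with one non-ideal lead [8], but we know of no formula for the correlation functions with two non-ideal multichannel leads.

This letter removes these restrictions. We calculate the $m$-point functions, Eq. (15), and the generating function of the conductance, Eq. (21), for an arbitrary isotropic chain. We then treat the insulating regime at arbitrary scattering strength, and finally the other two symmetry classes.

The use of spherical functions for wires goes back to Hüffmann and Caselle [9]. Their multiplicativity is also the basis of Refs. [7,10]. Determinantal reductions similar to Eq. (8) occur for other ensembles in Ref. [11]. We add two ingredients: an expansion of the correlation functions in bounded spherical functions, which holds sample by sample, and a composition rule that survives a change of width.

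We consider $J$ scatterers in series. Scatterer $j$ has a unitary scattering matrix with $M_{j-1}$ channels on its left and $M_j$ on its right. Its list of transmission eigenvalues is $T^{(j)}$. The scatterers may be fixed or random, with any joint distribution.

Between scatterers $j$ and $j+1$, the right-moving amplitudes are multiplied by $U_j$ and the left-moving ones by $V_j$. *Isotropy* means that these matrices are Haar distributed in $U(M_j)$, independent of each other and of the scatterers.

A channel is open if its transmission eigenvalue is positive. We add zeros to a list, or remove them, whenever convenient. The whole chain has at most $N=\min_j M_j$ open channels, with eigenvalues $T_i$ and conductance $g=\sum_iT_i$. In the variables $u_i=2/T_i-1=1+2\lambda_i$, its correlation functions are defined by

$$
\int\varphi(v)\,R_m(v)\,d^mv=\Big\langle\sum_{i_1,\dots,i_m\ \rm distinct}\varphi(u_{i_1},\dots,u_{i_m})\Big\rangle, \tag{1}
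$$

where $\varphi$ is smooth with compact support in $[1,\infty)^m$.

Two scatterers joined through $M$ channels have the transmission matrix $t_2U(1-r_1'Vr_2U)^{-1}t_1$. The unitary factors in their polar decompositions can be absorbed in $U$ and $V$. If their lists are $T,T'\in[0,1]^M$, viewed as diagonal matrices, the combined list $T''$ therefore consists of the squared singular values of

$$
\sqrt{T'}\,U\big(1-\sqrt{1-T}\,V\sqrt{1-T'}\,U\big)^{-1}\sqrt T . \tag{2}
$$

The inverse exists almost surely. Indeed, after the replacement $U\to\zeta U$ with $|\zeta|=1$, the determinant is a polynomial in $\zeta$ with constant term 1. If all channels are open, Eq. (2) describes a product $a'ka$ of transfer matrices in $U(M,M)$, with $k$ uniform in $U(M)\times U(M)$.

We need three classical properties [12] of the spherical functions $F_\kappa(T)=F^{(M)}_\kappa(T)$ of this group. Here $T\in(0,1]^M$, $\kappa\in\mathbb C^M$, and $F_\kappa(1,\dots,1)=1$. The first is the product formula

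$$
\langle F_\kappa(T'')\rangle=F_\kappa(T)\,F_\kappa(T'). \tag{3}
$$

The second is Harish-Chandra's integral,

$$
F_\kappa(T)=\int e^{(\kappa-\rho)\cdot H(ak)}\,dk=\int_{\mathbb R^M} e^{\kappa\cdot h}\,d\tau_T(h),\qquad \rho_i=i-\tfrac12 , \tag{4}
$$

where $H$ is the Iwasawa projection. The positive measure $\tau_T$ is invariant under permutations and sign changes of the $h_i$. For real $\kappa$, the function $F_\kappa$ is thus even and convex in each $\kappa_i$. Since $F_\rho=1$, it follows that $|F_\kappa|\le1$ whenever $|{\rm Re}\,\kappa_i|\le\rho_i$ for all $i$.

The third is the Berezin–Karpelevich formula [13],

$$
F_\kappa(T)=C_M\,\frac{\det\big(P_{\kappa_j-1/2}(u_i)\big)}{\Delta(u)\,\Delta(\kappa^2)}, \tag{5}
$$

with Legendre functions $P$, Vandermonde determinants $\Delta$, and a constant $C_M\neq0$.

We abbreviate

$$
\mathsf P_p=P_{-1/2+{\rm i}p},\qquad d\omega(p)=p\tanh(\pi p)\,dp\quad(p>0),\qquad \varepsilon(p,n)=p^2+(n+\tfrac12)^2 .
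$$

The Mehler–Fock transform and its inverse are [14]

$$
\hat f(p)=\int_1^\infty f(u)\,\mathsf P_p(u)\,du,\qquad f(u)=\int\hat f(p)\,\mathsf P_p(u)\,d\omega(p). \tag{6}
$$

We apply them only to smooth functions of $T\in[0,1]$ that vanish at $T=0$. Such functions are square integrable in $u$. The Legendre operator $\partial_u(u^2-1)\partial_u=T^2\partial_T(1-T)\partial_T$ preserves this class, and integration by parts produces no boundary terms. Hence $\hat f$ decreases faster than any power, and (6) holds pointwise.

We now assign to each scatterer the amplitude

$$
A_T(p,n)=\frac12\int_1^\infty\! dz\int_{-1}^1\! dy\;\frac{\mathsf P_p(z)P_n(y)}{z-y}\left[1-\prod_i\frac{2+T_i(y-1)}{2+T_i(z-1)}\right],\qquad n=0,1,\dots \tag{7}
$$

The variables $y,z$ are the radial coordinates of the unitary $\sigma$-model, and the product is the generating function used in Ref. [6]. No superanalysis enters our proofs.

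The square bracket lies between $0$ and $\min\{1,M(z-y)/2\}$. By dominated convergence, $A_T$ is continuous on the closed cube $[0,1]^M$. It does not change when closed channels are added.

For distinct $p_1,\dots,p_m>0$ and integers $0\le n_1<\dots<n_m$, we put

$$
Z_T(\mathbf p,\mathbf n)=\frac{\det\big(A_T(p_\mu,n_\nu)\big)}{\det\big(1/\varepsilon(p_\mu,n_\nu)\big)},\qquad 1\le\mu,\nu\le m . \tag{8}
$$

The denominator is a non-vanishing Cauchy determinant.

The first step is to identify $Z_T$ as a spherical function. Suppose that there are $M$ open channels with distinct $u_i$. Let $\sum_{n}c_n[f]\,P_n(u)$ be the polynomial of degree less than $M$ that agrees with $f$ at the points $u_i$. In particular, $c_n=0$ for $n\ge M$. For $f(u)=1/(z+u)$ this polynomial is

$$
\frac1{z+u}\Big[1-\prod_i\frac{u_i-u}{u_i+z}\Big].
$$

At $u=-y$ it coincides with the rational factor in (7), so the $y$-integration extracts $(-1)^nc_n/(2n+1)$. The $z$-integration is done with Mehler's formula $\int_1^\infty \mathsf P_p(z)\,dz/(z+u)=\pi\,\mathsf P_p(u)/\cosh\pi p$. We find

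$$
c_n[\mathsf P_p]=w(p,n)\,A_T(p,n),\qquad w(p,n)=\frac{(-1)^n(2n+1)\cosh\pi p}{\pi}. \tag{9}
$$

Let $n_m<M$, and let $\kappa$ be obtained from $\rho$ by replacing each entry $n_\mu+\frac12$ with ${\rm i}p_\mu$. We divide (5) by the same formula for $F_\rho=1$. In the numerator, each $\mathsf P_{p_\mu}$ may be replaced by its interpolation polynomial. The ratio of the two Legendre determinants is therefore $\det(c_{n_\nu}[\mathsf P_{p_\mu}])$.

In the same way, $\Delta(\kappa^2)/\Delta(\rho^2)=\det(L_{n_\nu}(p_\mu))$, where the Lagrange polynomials are those of Ref. [5]:

$$
L_n(p)=\prod_{\substack{l=0\\ l\ne n}}^{M-1}\frac{\varepsilon(p,l)}{(l-n)(l+n+1)}=\frac{w(p,n)\,a_M(p,n)}{\varepsilon(p,n)},\qquad
a_M(p,n)=\frac{|\Gamma(M+\frac12+{\rm i}p)|^2}{\Gamma(M-n)\,\Gamma(M+n+1)}. \tag{10}
$$

Both $w$ and $a_M$ are products of a function of $p$ and a function of $n$, so they can be pulled out of the determinants. Writing $a_M=\prod_\mu a_M(p_\mu,n_\mu)$, we arrive at

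$$
Z_T=a_M\,F_\kappa(T),\qquad |Z_T|\le a_M . \tag{11}
$$

By continuity, the identity holds on $(0,1]^M$ and the bound on $[0,1]^M$.

For open channels, Eqs. (3) and (11) give $\langle Z_{T''}\rangle=Z_TZ_{T'}/a_M$. Now let some of the $T_i$ and $T_i'$ tend to zero. The matrix (2) converges almost surely, and $Z$ is bounded and continuous. The identity therefore holds for all $T,T'\in[0,1]^M$.

Since $Z_T$ does not depend on the number of closed channels, this rule can be applied at each junction in turn, whatever its width. For $n_m<N$, the average of $Z$ for the whole chain is

$$
\mathcal Z(\mathbf p,\mathbf n)=\frac{\big\langle Z_{T^{(1)}}\,Z_{T^{(2)}}\cdots Z_{T^{(J)}}\big\rangle}{a_{M_1}\,a_{M_2}\cdots a_{M_{J-1}}},\qquad |\mathcal Z|\le a_N . \tag{12}
$$

The remaining average is over the scatterers only. It factorizes if they are independent.

The second step is to recover $R_m$ from $\mathcal Z$. Put

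$$
\Psi_{\mathbf p,\mathbf n}(v)=\det\big(\mathsf P_{p_\mu}(v_\nu)\big)\,\det\big(P_{n_\mu}(v_\nu)\big).
$$

From now on, sums over $\mathbf n$ run over $0\le n_1<\dots<n_m<N$, and $d\omega(\mathbf p)=\prod_\mu d\omega(p_\mu)$. We claim that every list with at most $N$ open channels satisfies

$$
\sum_{i_1,\dots,i_m\ \rm distinct}\varphi(u_{i_1},\dots,u_{i_m})=\frac1{m!}\sum_{\mathbf n}\int d\omega(\mathbf p)\,\det\big(c_{n_\nu}[\mathsf P_{p_\mu}]\big)\int\varphi(v)\,\Psi_{\mathbf p,\mathbf n}(v)\,d^mv . \tag{13}
$$

To prove this, let the $u_i$ be distinct, and let $\ell_i$ be the Lagrange polynomials with $\ell_i(u_j)=\delta_{ij}$. The Cauchy–Binet formula gives

$$
\sum_{\mathbf n}\det\big(c_{n_\nu}[\mathsf P_{p_\mu}]\big)\det\big(P_{n_\mu}(v_\nu)\big)=\sum_{i_1,\dots,i_m}\prod_\mu\mathsf P_{p_\mu}(u_{i_\mu})\,\det\big(\ell_{i_\mu}(v_\nu)\big). \tag{14}
$$

This expression is antisymmetric in $\mathbf p$. In (13) we may therefore replace $\det(\mathsf P_{p_\mu}(v_\nu))/m!$ by $\prod_\mu\mathsf P_{p_\mu}(v_\mu)$. The inversion formula (6) then sets $v_\mu=u_{i_\mu}$. The last determinant in (14) becomes 1 if the indices are distinct and 0 otherwise, which proves (13).

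By (9)–(11), $|\det(c_{n_\nu}[\mathsf P_{p_\mu}])|$ is bounded by a polynomial in $\mathbf p$ that does not depend on the list. The $v$-integral decreases faster than any power of $|\mathbf p|$. Hence (13) extends to coinciding $u_i$, and it can be averaged under the integral sign. This proves our main result.

*For every isotropic chain in the unitary class and every $m\le N$,*

$$
\boxed{\;R_m(v)=\frac1{m!}\sum_{\mathbf n}\int d\omega(\mathbf p)\;\Psi_{\mathbf p,\mathbf n}(v)\,\det\!\left(\frac{w(p_\mu,n_\nu)}{\varepsilon(p_\mu,n_\nu)}\right)\mathcal Z(\mathbf p,\mathbf n)\;} \tag{15}
$$

*with $\mathcal Z$ given by Eqs. (7), (8) and (12). In general this is an identity of distributions: the integration against $\varphi(v)$ is performed first.*

The number of spectral integrations is $m$, whatever the widths and the number of scatterers. The distributional reading cannot be avoided in general, since a single fixed scatterer has a discrete spectrum.

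Three building blocks are particularly simple:

$$
\langle Z_T\rangle=\begin{cases}
a_M & \text{ideal aperture with $M$ open channels},\\[2pt]
a_M\,e^{-4t\sum_\mu\varepsilon(p_\mu,n_\mu)} & \text{DMPK wire with $M$ channels},\\[2pt]
a_M\,a_{M'} & \text{chaotic cavity with $M$ and $M'$ channels}.
\end{cases} \tag{16}
$$

The first line is (11) at $T_i=1$. In the second, $t=L/2\xi$, where $L$ is the length and $\xi$ the localization length. This line holds because $F_\kappa$ is a bounded eigenfunction of the DMPK generator in the variable $t$, with eigenvalue $4\sum_i(\kappa_i^2-\rho_i^2)$ [9,12].

A cavity has a Haar distributed scattering matrix. For $M\le M'$, its eigenvalue density is proportional to $|\Delta(T)|^{2\theta}\prod_iT_i^{\theta(M'-M+1)-1}$ with $\theta=\beta/2$ [15]. The spherical transform of this density is known [16]:

$$
\langle F_\kappa\rangle=\prod_{i=1}^M\prod_\pm\frac{\Gamma(\theta M'+\frac12\pm\kappa_i)}{\Gamma(\theta M'+\frac12\pm\rho_i)}. \tag{17}
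$$

This formula extends from imaginary $\kappa$ to $|{\rm Re}\,\kappa_i|\le\rho_i$ by analyticity and bounded convergence. For $\theta=1$ and our $\kappa$ it equals $a_{M'}$, which gives the third line.

*If the chain contains a wire or a cavity that is independent of the other scatterers, then (15) converges absolutely and $R_m$ is continuous.* For a wire, we apply the bound in (12) to the chain with that wire made clean, and get $|\mathcal Z|\le a_Ne^{-4t\sum\varepsilon}$. For a cavity, we apply it to the parts on either side, and get $|\mathcal Z|\le a_Ma_{M'}$. Up to powers of $p$, the factor $w$ grows like $e^{\pi p}$ and each $a_M$ decreases like $e^{-\pi p}$, which proves the assertion.

Suppose that such a chain consists of independent wires, cavities and apertures, together with at most one other fixed scatterer. Then the Cauchy determinant in (8) cancels, and all other factors can be absorbed in rows and columns. Andréief's identity and the Cauchy–Binet formula turn (15) into

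$$
R_m=\det\big(\mathcal K(v_\mu,v_\nu)\big),\qquad \mathcal K(v,v')=\sum_{n=0}^{N-1}P_n(v)\int d\omega(p)\,\mathsf P_p(v')\,\frac{w(p,n)}{\varepsilon(p,n)}\,\mathcal Z(p,n). \tag{18}
$$

For a single wire this is Frahm's kernel, written in the variable $v=1+2\lambda$.

Two non-ideal contacts, with lists $T^L$ and $T^R$, give instead

$$
\mathcal Z_{\rm cavity}=Z_{T^L}Z_{T^R},\qquad \mathcal Z_{\rm wire}=Z_{T^L}Z_{T^R}\,e^{-4t\sum\varepsilon}/a_M . \tag{19}
$$

Here the biorthogonal method of Refs. [5,7] does not apply in general. Take a wire with $M=2$ and two equal contacts with $u_1\ne u_2$. If its joint density had the form $\Delta(v)\det(f_j(v_i))$, then $(p_1^2-p_2^2)\langle F_{{\rm i}\mathbf p}\rangle$ would be proportional to $\det(\hat f_j(p_\mu))$.

By (3) and (5), the function $[f(p_1)-f(p_2)]^2/(p_1^2-p_2^2)$, with $f(p)=\mathsf P_p(u_1)/\mathsf P_p(u_2)$, would then obey the Plücker relation. In terms of the cross ratios $X$ of $f$ and $Y$ of $p^2$, that relation reads $X^2/Y+(1-X)^2/(1-Y)=1$, so $X=Y$. Thus $f$ would be a fractional linear function of $p^2$. This is impossible, because $f$ varies exponentially along the imaginary axis.

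We turn to the conductance. The function $T$ decreases too slowly in $u$ to be integrated against $\Psi$, so we modify the expansion. The following argument extends the subtraction of a polynomial used in Ref. [5].

Let $\chi$ be smooth on $[0,1]$ with $\chi(0)=1$. Let $q_n(u)$ be the polynomial part of the expansion of $P_n(u)/\chi(T)$ at $u=\infty$. It has the same degree and leading coefficient as $P_n$. The remainder $r_n=\chi q_n-P_n$ is smooth in $T$ and vanishes at $T=0$. For distinct $u_i$,

$$
\prod_i\chi(T_i)=\frac{\det\big(\chi(T_i)\,q_n(u_i)\big)}{\det\big(P_n(u_i)\big)}=\det\big(\delta_{nn'}+c_n[r_{n'}]\big).
$$

We expand the last determinant in principal minors, insert (6) for $r_{n'}$, and use Andréief's identity. The bounds following (14) again allow us to pass to coinciding $u_i$ and to average. The result is

$$
\Big\langle\prod_i\chi(T_i)\Big\rangle=1+\sum_{m=1}^N\frac1{m!}\sum_{\mathbf n}\int d\omega(\mathbf p)\,\det\big(\hat r_{n_\nu}(p_\mu)\big)\det\!\left(\frac{w(p_\mu,n_\nu)}{\varepsilon(p_\mu,n_\nu)}\right)\mathcal Z(\mathbf p,\mathbf n). \tag{20}
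$$

For $\chi=e^{sT}$, the transform $\hat r_n$ follows from the three identities

$$
P_n(u)=\sum_{l=0}^n\frac{(-1)^{n-l}(n+l)!}{l!^2\,(n-l)!}\,T^{-l},\qquad
e^{x}\sum_{j=0}^l\frac{(-x)^j}{j!}=1+\sum_{k=0}^\infty\frac{(-1)^l\,x^{k+l+1}}{k!\,l!\,(k+l+1)},
$$

$$
\widehat{T^{k+1}}(p)=\frac{2\pi}{\cosh\pi p}\,\frac{|(\frac12+{\rm i}p)_k|^2}{k!^2},
$$

where $(x)_k=x(x+1)\cdots(x+k-1)$. The second is checked by differentiation. The third is Mehler's formula for $k=0$. It follows for all $k$ because the Legendre operator maps $T^k$ to $k(k-1)T^k-k^2T^{k+1}$.

*For every isotropic chain in the unitary class and every complex $s$, we thus have*

$$
\langle e^{sg}\rangle=1+\sum_{m=1}^N\frac1{m!}\sum_{\mathbf n}\int d\omega(\mathbf p)\,\det\big(G_s(p_\mu,n_\nu)\big)\det\!\left(\frac{2(2n_\nu+1)}{\varepsilon(p_\mu,n_\nu)}\right)\mathcal Z(\mathbf p,\mathbf n), \tag{21}
$$

$$
G_s(p,n)=\sum_{k=0}^\infty\sum_{l=0}^n\frac{s^{k+l+1}}{k+l+1}\;\frac{|(\frac12+{\rm i}p)_k|^2}{k!^3}\;\frac{(n+l)!}{l!^3\,(n-l)!}. \tag{22}
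$$

All $T$-derivatives of $r_n$ are bounded locally uniformly in $s$. The integrals therefore converge locally uniformly and can be expanded in powers of $s$.

In the expansion of $\det G_s$, the $m$ indices $k$ must be distinct, and so must the $m$ indices $l$. The determinant is consequently of order $s^{m^2}$, and only terms with $m^2\le q$ contribute to $\langle g^q\rangle$. In particular,

$$
\langle g^q\rangle=\sum_{n=0}^{N-1}\int d\omega(p)\,\frac{2(2n+1)}{\varepsilon(p,n)}\,f_q\;\mathcal Z(p,n),\qquad q=1,2,3, \tag{23}
$$

where, with $b=p^2+\frac14$ and $d=n(n+1)$,

$$
f_1=1,\qquad f_2=b+d,\qquad f_3=\tfrac14\,(b^2+8bd+d^2+2b-2d).
$$

For a single wire, the cases $q=1,2$ are Frahm's formulas with $k=2p$. They become the $\sigma$-model expressions [3] when $N\to\infty$. Eq. (23) shows that the spectral measure and the coefficients of the $\sigma$-model are exact for every isotropic chain. The conductor enters only through $\mathcal Z$.

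As an application, consider independent wire segments of widths $W_1,\dots,W_I$ and reduced lengths $t_1,\dots,t_I$. Let neighbouring segments be joined by ideal apertures with $\min(W_j,W_{j+1})$ channels. With $t=\sum_jt_j$, Eqs. (12) and (16) give

$$
\mathcal Z=e^{-4t\sum\varepsilon}\;\frac{a_{W_1}\,a_{W_I}\prod_{j<I}a_{\min(W_j,W_{j+1})}}{\prod_{j\le I}a_{W_j}}. \tag{24}
$$

If the widths first decrease to their minimum $N$ and then increase, or are monotone, the fraction reduces to $a_N$. *Such a wire has exactly the same distribution of transmission eigenvalues as a uniform $N$-channel wire with the same $t$.* In particular, the $N$-channel DMPK equation describes, without any error, an arbitrarily thick wire behind an $N$-channel aperture.

We next consider the insulating regime. Let all widths equal $M$, and let the $J$ scatterers be independent and identically distributed. Assume that almost surely they have no closed channel, and that with positive probability they are not perfectly transparent. We assume neither weak scattering nor finite moments. Define

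$$
\Lambda_m=\langle F_{\kappa^{(m)}}(T^{(1)})\rangle,\qquad \kappa^{(m)}=(0,\dots,0,\rho_{m+1},\dots,\rho_M).
$$

By (12), $\mathcal Z=a_M\langle F_\kappa\rangle^J$. By (4), $\langle F_\kappa\rangle=\int e^{\kappa\cdot h}d\tau(h)$ with $\tau=\langle\tau_T\rangle$.

Unless all $T_i=1$, Kostant's convexity theorem [12] shows that the image of $k\mapsto H(ak)$ has interior points: it is the convex hull of the signed permutations of a non-zero vector. The map is real analytic on a connected manifold, so it is a submersion almost everywhere. Hence $\tau$ is a non-zero absolutely continuous measure, plus possibly an atom at the origin.

For real $\kappa$ with $|\kappa_i|\le\rho_i$, it follows that $\langle F_\kappa\rangle$ is strictly increasing in each $|\kappa_i|$. This has two consequences. First, $1>\Lambda_1>\dots>\Lambda_M$. Second, every $\mathbf n\neq(0,\dots,m-1)$ has $|\langle F_\kappa\rangle|\le\langle F_{{\rm Re}\,\kappa}\rangle<\Lambda_m$. These terms of (15) are exponentially smaller than $\Lambda_m^J$.

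For $\mathbf n=(0,\dots,m-1)$, the ratio $\psi(\mathbf p)=\langle F_\kappa\rangle/\Lambda_m$ is the characteristic function of $(h_1,\dots,h_m)$ under the probability measure $e^{\kappa^{(m)}\cdot h}d\tau/\Lambda_m$. These variables have exponential moments, because $F_\kappa\le1$ for $|\kappa_i|\le\rho_i$. Their distribution is invariant under signed permutations. Therefore

$$
\psi(\mathbf p)=1-\tfrac12\sigma_m^2|\mathbf p|^2+O(|\mathbf p|^4),\qquad\sigma_m>0 .
$$

The absolutely continuous part and the Riemann–Lebesgue lemma give $\sup_{|\mathbf p|\ge\delta}|\psi|<1$ for every $\delta>0$.

For this $\mathbf n$, Eq. (5) with $m$ channels shows that $\Psi_{\mathbf p,\mathbf n}$ is a non-zero multiple of $\Delta(p^2)\Delta(v)^2F^{(m)}_{{\rm i}\mathbf p}(v)$. Furthermore, $a_M\det(w/\varepsilon)=\Delta(\kappa^2)/\Delta(\rho^2)$ equals $\Delta(p^2)$ times a polynomial that does not vanish at $\mathbf p=0$. Near the origin the integration weight is thus proportional to $\Delta(p^2)^2\prod_\mu p_\mu^2$, which has degree $2m^2$. We rescale $\mathbf p$ by $J^{-1/2}$ and use dominated convergence.

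*Under the assumptions just stated, for fixed $M$ and $1\le m\le M$,*

$$
\lim_{J\to\infty}J^{m^2+m/2}\,\Lambda_m^{-J}\,R_m(v)=B_m\,\Delta(v)^2\,F^{(m)}_0(v),\qquad B_m>0, \tag{25}
$$

*after integration against any test function $\varphi$.* The constant is non-zero by the calculation, and positive because $R_m$ is. The shape of the limit depends neither on the disorder nor on $M$.

The same argument applies to each Taylor coefficient of (21), where the term $m=1$, $n=0$ dominates. For every integer $q\ge1$ it gives

$$
\langle g^q\rangle\sim4\sqrt{2\pi}\;\frac{\Gamma(q-\frac12)^2}{\Gamma(q)^2}\;a_M(0,0)\,(J\sigma_1^2)^{-3/2}\,\Lambda_1^J,\qquad \Lambda_1=\frac{\langle A_{T^{(1)}}(0,0)\rangle}{4\,a_M(0,0)}. \tag{26}
$$

For a DMPK wire, $J\sigma_1^2=8t$ and $\Lambda_1^J=e^{-t}$, and the cases $q=1,2$ reproduce the insulating limit of Ref. [5]. The moment ratios are those known for a weakly disordered single channel [17]. For $m=M$, Eq. (25) is a local limit theorem of the type proved by Bougerol [18].

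Part of these results survives for $\beta=1,4$. Time reversal symmetry now requires $V_j=U_j^D$. Here $D$ is the transpose in $U(M_j)$ for $\beta=1$, and the quaternion dual in $U(2M_j)$ for $\beta=4$. Kramers pairs are counted once. The groups are $Sp(2M,\mathbb R)$ and $SO^*(4M)$. Eqs. (2)–(4), Eq. (17) and the DMPK eigenvalue remain valid with $\rho_i=\frac12+\theta(i-1)$.

Suppose that the smallest number of open channels among the scatterers is a fixed number $r\ge1$. Then the chain has exactly $r$ open channels almost surely. To see this, multiply the reflection term in (2) by a phase $\zeta$. The minors are rational in $\zeta$, and at $\zeta=0$ the matrix $\sqrt{T'}U\sqrt T$ has the largest possible rank for almost every $U$.

For $M\ge r$ we now define

$$
Z_T(\mathbf p)=a_M\,F^{(M)}_{({\rm i}p_1,\dots,{\rm i}p_r,\rho_{r+1},\dots,\rho_M)}(T),\qquad
a_M=\prod_{j=1}^r\prod_\pm\frac{\Gamma(\theta M+\frac12\pm{\rm i}p_j)}{\Gamma(\theta M+\frac12\pm\rho_j)}. \tag{27}
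$$

We must show that $Z_T$ extends continuously to all lists with at least $r$ open channels, and that it does not depend on the number of closed ones.

For the continuity we write (4) in the tube realization of the symmetric space [19]. Let $S=U\sqrt{1-T}\,U^D$, and let $d_j$ be the leading principal minors of the real symmetric or quaternion Hermitian matrix

$$
Y=(1-S^\dagger)^{-1}(1-S^\dagger S)(1-S)^{-1},
$$

with $d_0=1$. Then $F_\kappa(T)=\int\prod_j(d_j/d_{j-1})^{\rho_j-\kappa_j}\,dU$.

For the parameter in (27), only $d_1,\dots,d_r$ occur. At a boundary point, $1-S$ is invertible for almost every $U$, and the rank of $Y$ is the number of open channels. The distribution of $Y$ is rotation invariant, so $d_1,\dots,d_r$ are almost surely positive. The integrand therefore converges almost surely as $T$ approaches such a point.

The mean square modulus of the integrand is $F_{(-\rho_1,\dots,-\rho_r,\rho_{r+1},\dots,\rho_M)}=1$. It is thus uniformly integrable, and continuity follows.

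For the independence of $M$ we use Harish-Chandra's expansion [12]. With $u_i=\cosh2x_i$ and $0<x_1<\dots<x_M$, it expresses $F_\kappa$ as the sum of $\mathbf c_M(\kappa)\Phi_\kappa(x)$ over all signed permutations of $\kappa$. Here $\Phi_\kappa$ is a convergent series with leading term $e^{2(\kappa-\rho)\cdot x}$, and

$$
\mathbf c_M(\kappa)\propto\prod_j\frac{\Gamma(\kappa_j)}{\Gamma(\kappa_j+\frac12)}\prod_{i<j}\prod_\pm\frac{\Gamma(\kappa_j\pm\kappa_i)}{\Gamma(\kappa_j\pm\kappa_i+\theta)},\qquad \mathbf c_M(\rho)=1 .
$$

Write $\kappa=(\kappa',\kappa_M)$, and suppose that ${\rm Re}\,\kappa_M>|{\rm Re}\,\kappa_j|$ for $j<M$. As $x_M\to\infty$, only the permutations that fix $\kappa_M$ survive, and

$$
e^{-2(\kappa_M-\rho_M)x_M}\,F^{(M)}_\kappa\longrightarrow\frac{\mathbf c_M(\kappa)}{\mathbf c_{M-1}(\kappa')}\,F^{(M-1)}_{\kappa'} .
$$

The convergence is locally uniform in $\kappa$ away from the singular hyperplanes of the expansion. Both sides are holomorphic, so by Cauchy's formula it also holds on these hyperplanes. For the parameter in (27) and $M>r$, the exponential equals 1 and the ratio of $\mathbf c$-functions is $a_{M-1}/a_M$. This is the required independence.

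The proof of (12) now applies without change. *For $\beta=1,4$, the joint density of the $r$ open channels is therefore given by the spherical inversion formula,*

$$
p(v)\propto|\Delta(v)|^\beta\int_{\mathbb R^r}F^{(r)}_{{\rm i}\mathbf p}(v)\,\frac{\mathcal Z(\mathbf p)}{a_r}\,\frac{d^rp}{|\mathbf c_r({\rm i}\mathbf p)|^2}, \tag{28}
$$

*in the sense of distributions, with $\mathcal Z$ defined by (12) and (27).* Eqs. (16), (19) and (24) hold with $\sum\varepsilon$ replaced by $\sum_{j\le r}(p_j^2+\rho_j^2)$. In particular, the exact equivalence between an $N$-channel wire and a thick wire behind an $N$-channel aperture holds in all three classes.

For $\beta=1,4$ we have not obtained a closed form of $R_m$ with $m<r$, because the expansion (13) relies on the determinant (5). Finding its counterpart in the presence of time reversal symmetry remains open.

---

[1] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

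[2] K. B. Efetov and A. I. Larkin, Sov. Phys. JETP **58**, 444 (1983); S. Iida, H. A. Weidenmüller, and J. A. Zuk, Ann. Phys. (N.Y.) **200**, 219 (1990).

[3] M. R. Zirnbauer, Phys. Rev. Lett. **69**, 1584 (1992); A. D. Mirlin, A. Müller-Groeling, and M. R. Zirnbauer, Ann. Phys. (N.Y.) **236**, 325 (1994).

[4] C. W. J. Beenakker and B. Rejaei, Phys. Rev. Lett. **71**, 3689 (1993).

[5] K. Frahm, Phys. Rev. Lett. **74**, 4706 (1995).

[6] B. Rejaei, Phys. Rev. B **53**, R13235 (1996); P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996).

[7] D. Wang and T. Wolfs, arXiv:2610.27532.

[8] P. Vidal and E. Kanzieper, Phys. Rev. Lett. **108**, 206806 (2012); A. Jarosz, P. Vidal, and E. Kanzieper, Phys. Rev. B **91**, 180203 (2015).

[9] A. Hüffmann, J. Phys. A **23**, 5733 (1990); M. Caselle, Phys. Rev. Lett. **74**, 2776 (1995).

[10] M. Kieburg and H. Kösters, Ann. Inst. H. Poincaré Probab. Statist. **55**, 98 (2019).

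[11] A. Borodin, G. Olshanski, and E. Strahov, Adv. Appl. Math. **37**, 209 (2006); A. Ahn, Probab. Math. Phys. **3**, 869 (2022).

[12] S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984), Chap. IV.

[13] F. A. Berezin and F. I. Karpelevich, Dokl. Akad. Nauk SSSR **118**, 9 (1958); B. Hoogenboom, Ark. Mat. **20**, 69 (1982).

[14] N. N. Lebedev, *Special Functions and Their Applications* (Dover, 1972).

[15] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[16] A. Unterberger and H. Upmeier, Commun. Math. Phys. **164**, 563 (1994); see also G. Zhang, arXiv:math/0503735, Theorem 3.2.

[17] A. A. Abrikosov and I. A. Ryzhkin, Adv. Phys. **27**, 147 (1978); A. A. Abrikosov, Solid State Commun. **37**, 997 (1981).

[18] P. Bougerol, Ann. Sci. École Norm. Sup. **14**, 403 (1981).

[19] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford University Press, 1994).
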